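# Learning Hyperbolic Dynamics from Observations Alone

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Smale and Zhou [16] studied regression when the inputs $x_t$ come from a time process and each output $y_t$ is drawn from a probability measure $\rho_{x_t}$. Their two models for the process were a stochastic kernel and a hyperbolic dynamical system. In their Section 4.2 they asked for learning algorithms that see the outputs but not the inputs.

We take up this problem for hyperbolic dynamics in equilibrium. The state space, the map, the invariant measure and the measures $\rho_x$ are all unknown. The noise need not be small or additive, and its law may change with the state. We assume a delay condition of Takens type, and that the noise is injective in a sense defined by Hölder norms.

Under these assumptions the law of the observations determines the whole system, including its regression function, up to topological conjugacy. On compact classes of such systems, moment matching learns the law of the noise-free signal at a polynomial rate.

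We also give an explicit kernel algorithm that converges to the topological entropy of such a system, with no knowledge of the noise. It diverges for a positive stochastic kernel of infinite rank seen through injective noise. No deterministic system of finite entropy, with any continuously varying noise, has the same observations as such a kernel. Positive kernels of finite rank can be imitated exactly.

The exponent in the learning rate comes from a compactness argument and is not explicit. We do not claim that the moment matching is computationally efficient.

## 2 General Setting of Hidden Systems

Observations take values in $Y=[-1,1]$. For a compact metric space and $0<s<1$, let $\|f\|_{C^s}=\|f\|_\infty+|f|_{C^s}$ be the Hölder norm. The exponent $1$ gives $\|f\|_{\rm Lip}$. We often use the fact that a uniformly convergent sequence with bounded Lipschitz norms converges in $C^s$.

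**Definition 1.** *A **channel** on a compact metric space $U$ is a weakly continuous family $k=\{k_u\}_{u\in U}$ of probability measures on $Y$. Put $Ag(u)=\int g\,dk_u$. The channel is*

- ***injective** if $A(C(Y))$ is dense in $C(U)$;*
- ***Lipschitz** if $\|Ag\|_{\rm Lip}\le B\|g\|_{\rm Lip}$ for some $B$ and all $g$;*
- ***Hölder injective** (of order $s\in(0,1)$) if it is Lipschitz and every Lipschitz function on $U$ is a $C^s$ limit of functions $Ag$ with $g$ Lipschitz.*

By duality, injectivity says that $\int k_u\,d\nu(u)=0$ forces the signed measure $\nu$ to vanish. Hölder injectivity implies injectivity. In both definitions we may take $g$ to be a polynomial, by Bernstein approximation.

**Definition 2.** *A **hidden system** $\mathbf M=(X,S,\mu,\phi,k)$ consists of a homeomorphism $S$ of a compact metric space $X$, an invariant probability measure $\mu$ of full support, a continuous map $\phi:X\to U$, and a channel $k$ on $U$. It satisfies the **delay condition** if for some $\ell$ the map*
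$$x\mapsto\big(\phi(x),\phi(S^3x),\dots,\phi(S^{3\ell}x)\big)\tag{2.1}$$
*is one-to-one.*

Put $\rho_x=k_{\phi(x)}$ and $f_\rho(x)=\int y\,d\rho_x$. We draw $x_0$ from $\mu$ and let $x_t=S^tx_0$ for $t\in\mathbb Z$. Given the orbit, the observations $y_t$ are independent with laws $\rho_{x_t}$. The choice $U=X$, $\phi={\rm id}$ is allowed, and then the delay condition is automatic.

For a function $G$ of finitely many observations, write $\overline G(x)=\mathbb E(G\mid x_0=x)$. Then
$$\overline{G_1G_2}=\overline{G_1}\ \overline{G_2}\qquad\text{if $G_1$ and $G_2$ use disjoint sets of times.}\tag{2.2}$$

**Definition 3.** *A hidden system is **exponentially expansive** if there are $B\ge1$, $\delta>0$ and $0<\theta<1$ such that $S$, $S^{-1}$ and $\phi$ have Lipschitz constant at most $B$ and, for all $n\ge 0$,*
$$d(S^tx,S^tx')\le\delta\ \text{ for }|t|\le n\quad\Longrightarrow\quad d(x,x')\le B\theta^n.\tag{2.3}$$
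*It is **hyperbolic** if moreover, for all $x\in X$, $0<r\le1$, $t\ge0$ and Lipschitz $f$,*
$$\mu\{x':d(x,x')\le r\}\ge r^B/B,\qquad |{\rm Cov}_\mu(f,f\circ S^t)|\le B\theta^t\|f\|_{\rm Lip}^2.\tag{2.4}$$

For a hyperbolic system with a Lipschitz channel,
$${\rm Var}\Big(\frac1T\sum_{t=0}^{T-1}\prod_{i=1}^ng_i(y_{t+i})\Big)\le\frac{C^n}{T}\prod_{i=1}^n\|g_i\|_{\rm Lip}^2.\tag{2.5}$$
Indeed, put $G=\prod g_i(y_i)$. Covariances at lags below $n$ are at most $\|G\|_\infty^2$. At larger lags they equal those of $\overline G$, by (2.2), and $\|\overline G\|_{\rm Lip}\le C^n\prod\|g_i\|_{\rm Lip}$. Here and below, $C$ may change from line to line.

## 3 Main Results on Learning from Observations

Two examples show the scope of the assumptions.

**Example 1.** Let $X$ be a topologically mixing Axiom A attractor of a $C^2$ diffeomorphism, $\mu$ its Sinai–Ruelle–Bowen measure, and $\phi$ Lipschitz. The system is hyperbolic, by exponential expansiveness, the Gibbs property and exponential mixing [2]. The same holds for equilibrium states of Hölder potentials on mixing basic sets. The delay condition holds for a prevalent set of smooth real functions $\phi$ [15, 17].

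**Example 2.** The following channels are Hölder injective. In each case it suffices to approximate polynomials in $u$.

(a) Let $U$ be an interval and $k_u$ the law of $\tanh(u+\xi)$, where $\xi$ has any distribution. This is additive noise, recorded on a bounded scale. Cutting off $g(\tanh z)=e^{i\omega z}$ for large $|z|$, we obtain $e^{i\omega u}\,\mathbb Ee^{i\omega\xi}$ as a limit. The last factor is nonzero for small $\omega$. Divide by it and differentiate at $\omega=0$.

(b) Let $U$ be an interval and $dk_u=e^{uy}p(y)\,dy/Z(u)$, where $p$ is bounded above and away from zero. Concentrating $gp$ near a point $y$ gives $e^{uy}/Z(u)$. Differentiating in $y$ gives all $u^j/Z(u)$, whose span is dense among smooth functions.

(c) Let $U$ be a cube and $dk_u=p(u,y)\,dy$, for a Baire generic positive smooth density $p$. For a monomial $f$ and $\epsilon>0$, the condition that $\|Ag-f\|_{C^s}<\epsilon$ for some $g$ is open. It is also dense: approximate $p$ by a density that is polynomial in $y$, and add a small multiple of $f(u)$ times a Legendre polynomial of higher degree.

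**Theorem 1.** *Let $\mathbf M$ and $\mathbf M'$ be hidden systems with the delay condition and injective channels. Assume that $\mathbf M$ is exponentially expansive and that its channel is Hölder injective. If the two observation sequences have the same law, then there is a homeomorphism $\pi:X\to X'$ with*
$$\pi\circ S=S'\circ\pi,\qquad\pi_*\mu=\mu',\qquad\rho'_{\pi(x)}=\rho_x\quad\forall x\in X.$$
*In particular $f_{\rho'}\circ\pi=f_\rho$.*

No smoothness or expansiveness is required of $\mathbf M'$. For a hyperbolic system, (2.5) shows that a single infinite observation sequence almost surely determines the law.

### 3.1 Learning rates

Fix $U,s,\ell,B,\delta,\theta$. Let $\mathcal K$ be a family of channels on $U$, each Hölder injective of order $s$ with Lipschitz constant $B$. Assume that $\mathcal K$ is compact, where convergence means uniform convergence of $Ag$ for every $g\in C(Y)$. Two such families are Example 2(a) with $\mathbb E\xi^2\le R$ and Example 2(b) with $1/R\le p\le R$.

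Let $\mathcal C$ be the class of all hyperbolic systems with these constants and a channel in $\mathcal K$, written in delay coordinates. This means that $X\subset U^{\ell+1}$ carries the maximum metric and that (2.1) is the inclusion. A system of Example 1 can be written in this way, with suitable constants, whenever (2.1) is bi-Lipschitz on $X$.

For $n\ge1$ and $\alpha\in\mathbb Z_{\ge0}^n$, put $m_\alpha=\mathbb E\prod_{i=1}^ny_i^{\alpha_i}$. We compare moment sequences, and hence systems, by
$$\Delta(m,m')=\sum_{n\ge1}4^{-n}\sum_{\alpha\in\mathbb Z_{\ge0}^n}2^{-|\alpha|}|m_\alpha-m'_\alpha|.$$
From $y_1,\dots,y_{2T}$ form $\hat m_\alpha=\frac1T\sum_{t=0}^{T-1}\prod_iy_{t+i}^{\alpha_i}$ for $n\le T$, and put $\hat m_\alpha=0$ for $n>T$. Fix a $\Delta$-dense sequence in $\mathcal C$. Let $\hat{\mathbf M}_T$ be its first member whose distance from $\hat m$ is within $1/T$ of the infimum.

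Let $\mathcal W_J(\mathbf M,\mathbf M')$ be the $1$-Wasserstein distance between the laws of $(f_\rho(x_1),\dots,f_\rho(x_J))$ in the two systems.

**Theorem 2.** *For each $J$ there are $C^*,a>0$, depending only on $\mathcal C$ and $J$, such that*
$$\mathbb E\,\mathcal W_J(\hat{\mathbf M}_T,\mathbf M)\le C^*T^{-a}\qquad\forall\,\mathbf M\in\mathcal C,\ T\in\mathbb N.$$

The channel may be infinitely smoothing, as Gaussian noise is.

### 3.2 Entropy and the two kinds of sampling

The next algorithm needs no model class. Take the Mercer kernel $K(y,y')=1/(2-yy')$ on $Y$. Its space $\mathcal H_K$ has the orthonormal basis $\{2^{-(j+1)/2}y^j\}_{j\ge0}$, and $\|K_y\|_K\le1$. Let $T$ run through the powers of $2$, put $n=\lceil(\log T)^{3/4}\rceil$, and define
$$\Phi_t=K_{y_t}\otimes K_{y_{t+3}}\otimes\dots\otimes K_{y_{t+3n-3}},\qquad\hat L_T=\frac1T\sum_{t=1}^T\Phi_t\otimes\Phi_{t+1}.$$
We regard $\hat L_T$ as an operator on $\mathcal H_K^{\otimes n}$. Its singular values can be computed from two $T\times T$ Gram matrices. Let $N_T$ be the number of them that exceed $T^{-1/3}$, and set
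$$\hat h_T=\frac{\log(1+N_T)}{3n}.$$

**Theorem 3.** *Let $\mathbf M$ be exponentially expansive with a Lipschitz channel.*

*(a) For every initial point, $\limsup\hat h_T\le h_{\rm top}(S)$ almost surely.*

*(b) If $\mathbf M$ is hyperbolic, satisfies the delay condition and has an injective channel, then $\hat h_T\to h_{\rm top}(S)$ almost surely. Moreover, every hidden system with the same law of observations has topological entropy at least $h_{\rm top}(S)$, whatever its channel.*

Now consider the other model of [16]. Let $\nu$ be a probability measure of full support on $X$. Let $\psi\in C(X\times X)$ be strictly positive, with $\int\psi(x,x')\,d\nu(x')=1$. The *rank* of $\psi$ is the dimension of the span of the functions $\psi(x,\cdot)$.

**Theorem 4.** *Observe the stationary Markov chain with transition density $\psi$ through an injective channel on $X$.*

*(a) If $\psi$ has infinite rank, then $\hat h_T\to\infty$ almost surely. No hidden system of finite topological entropy has the same law of observations.*

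*(b) If $\psi$ has finite rank, then the observations have the same law as those of a hyperbolic hidden system with a Lipschitz (not necessarily injective) channel.*

### 3.3 Connection to earlier work

Theorem 1 is a counterpart, for unknown noise, of the reconstruction theorems [15, 17]. It concerns the system and not its individual states. Lalley [12] showed that the states of a hyperbolic system cannot be recovered consistently under Gaussian noise. McGoff, Mukherjee, Nobel and Pillai [13] proved consistency of maximum likelihood for hidden dynamical systems, up to equality of the observed laws. Theorem 1 says what that equality means under our assumptions.

Hidden Markov models with finitely many states are identifiable under rank conditions [1, 6]. For general state spaces, the closest result we know is that of Gassiat, Le Corff and Lehéricy [7]. They prove identifiability and consistency for unknown *additive* noise, and leave rates open. For the corresponding problem with independent samples the rates are logarithmic [8]. Hu and Schennach [9] approach a continuous latent variable through three measurements with injective operators. We do not use that approach; see Proposition 1 below.

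Counting singular values above a threshold to find the number of components of a finite mixture is due to Kwon and Mbakop [11]. Voiculescu [18] defined entropies by the growth of an approximate rank, and ranks across interleaved sets of variables appear in [4]. The difficulty of telling chaos from noise is discussed in [3], and Ornstein and Weiss [14] prove approximate equivalences between the two. Theorem 4 concerns exact equivalence.

### 3.4 Main difficulty with unknown noise

Without noise, a finite delay vector reconstructs the system. With finitely many states and full rank, three observations suffice [6]. In our setting no fixed number is enough.

**Proposition 1.** *Let $S,S'$ be homeomorphisms of compact metric spaces $X,X'$, with invariant probability measures of full support that give no mass to periodic points. For every $L$ there are Hölder injective channels on $X$ and $X'$ for which $(y_1,\dots,y_L)$ has the same law in both systems.*

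The proof of Theorem 1 must therefore use windows of unbounded length. Approximating a function by $Ag$ may require an arbitrarily large $g$. The next result shows that the dynamics removes this obstacle: finitely many test functions, used at many times, give exponential accuracy at exponential cost.

**Proposition 2.** *Let $\mathbf M$ be exponentially expansive with the delay condition, and let $0<s<1$. There are a Lipschitz partition of unity $\chi_1,\dots,\chi_m$ on $U$ and constants $C$ and $\gamma<1$ such that, for every $\epsilon>0$, some $\eta>0$ has the following property. Suppose that*
$$\sum_ag_a=1,\qquad\|Ag_a-\chi_a\|_{C^s}\le\eta\quad(1\le a\le m).\tag{3.1}$$
*For $n\ge1$ put $I=\{-2n,\dots,2n\}$. There is a linear map $f\mapsto F$, from $C^s(X)$ to functions on $\{1,\dots,m\}^I$, such that*
$$W_nf=\sum_vF(v)\prod_{t\in I}g_{v_t}(y_{3t})$$
*satisfies $W_n1=1$ and*
$$\|F\|_\infty\le Ce^{\epsilon n}\|f\|_\infty,\qquad\|\overline{W_nf}-f\|_\infty\le C\gamma^n\|f\|_{C^s}.\tag{3.2}$$
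*The same $\chi_a,C,\gamma,\eta$ serve for all members of a class $\mathcal C$.*

If the channel is Hölder injective of order $s$, there are polynomials satisfying (3.1). Choose the first $m-1$ with accuracy $\eta/m$, and let $g_m=1-\sum_{a<m}g_a$.

## 4 Observations Induced by Stochastic Kernels

### 4.1 Growth of rank

We first isolate a property of the observed law that is used in both Theorems 3 and 4.

**Definition 4.** *A stationary law on $Y^{\mathbb Z}$ has **rank growth at least $h$** if there are a finite set $\mathcal G$ of polynomials and a constant $c$ such that the following holds for all large $n$. There are $N\ge e^{3nh}$ and products*
$$G_a=\prod_{i=0}^{n-1}g_{a,i}(y_{3i}),\qquad H_a=\prod_{i=0}^{n-1}g'_{a,i}(y_{3i+1}),\qquad1\le a\le N,$$
*with factors in $\mathcal G$, such that every singular value of the matrix $[\mathbb EG_aH_b]$ is at least $e^{-cn}$.*

The $G_a$ are then distinct, as are the $H_a$. In particular $N\le|\mathcal G|^n$.

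**Lemma 1.** *Let $e$ map $X$ into the unit ball of $\mathbb R^D$, and put $\Psi(x)=\bigotimes_{i=0}^{n-1}e(S^{3i}x)$. Let $0<\epsilon\le1$. Suppose that $E\subset X$ is finite and that each $x$ has some $z\in E$ with $\|e(S^tx)-e(S^tz)\|\le\epsilon$ for $0\le t<3n$. Then for every $p$, all the $\Psi(x)$ lie within $2^n\epsilon^p$ of one subspace of dimension at most*
$$|E|\sum_{i\le p}\binom niD^i.$$

*Proof.* Write each factor of $\Psi(x)$ as the factor of $\Psi(z)$ plus a difference, and expand. Terms with more than $p$ differences have total norm at most $2^n\epsilon^p$. The others are product vectors that agree with $\Psi(z)$ outside at most $p$ places. Their span has the stated dimension bound. □

**Lemma 2.** *Let a law have rank growth at least $h$.*

*(a) Every hidden system with this law has $h_{\rm top}(S)\ge h$.*

*(b) If the law satisfies (2.5), then $\liminf\hat h_T\ge h$ almost surely.*

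*Proof.* (a) Put $e(x)=c_1^{-1}(\int g\,d\rho_x)_{g\in\mathcal G}$, with $c_1$ so large that $\|e\|\le1$. By (2.2), $[\mathbb EG_aH_b]$ is a submatrix of $c_1^{2n}\int\Psi(x)\otimes\Psi(Sx)\,d\mu$.

Given $0<\beta<1/2$, take $p=\lceil\beta n\rceil$, and choose $\epsilon\le1$ with $2c_1^2\epsilon^\beta<e^{-c}$. Since $e$ is uniformly continuous, Lemma 1 applies with a spanning set of size at most $e^{3nh_{\rm top}(S)+o(n)}$. Our matrix is then at distance less than $e^{-c n}$ from a matrix whose rank is at most the dimension in that lemma. Hence
$$e^{3nh}\le N\le e^{3nh_{\rm top}(S)+o(n)}\sum_{i\le p}\binom ni|\mathcal G|^i.$$
Let $n\to\infty$ and then $\beta\to0$.

(b) Regard $G_a,H_b$ as elements of $\mathcal H_K^{\otimes n}$. Their norms are at most $C^n$, and $\langle G_a,\hat L_TH_b\rangle$ is a time average of $G_aH_b$. By (2.5), the mean square Frobenius distance between this matrix and $[\mathbb EG_aH_b]$ is at most $C^n/T=T^{-1+o(1)}$.

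By the Borel–Cantelli lemma the distance is eventually below $T^{-1/3}\le e^{-cn}/2$. The empirical matrix is $V_1^*\hat L_TV_2$ with $\|V_1\|,\|V_2\|\le C^n$. Thus the $N$th singular value of $\hat L_T$ is at least $C^{-n}$, which eventually exceeds $T^{-1/3}$. □

### 4.2 Kernels of infinite rank

*Proof of Theorem 4(a).* Since $\psi$ is bounded below, the chain mixes exponentially in total variation, and (2.5) holds. By Lemma 2 it suffices to prove arbitrarily large rank growth.

Let $\psi_2$ be the two-step density. Fix $x_*\in X$ and an integer $m>4$. For continuous functions $\varphi_a,\varphi'_b$, $1\le a,b\le m$, put
$$q_{ab}(z,z')=\iint\psi_2(z,v)\varphi_a(v)\psi(v,v')\varphi'_b(v')\psi_2(v',z')\,d\nu(v)\,d\nu(v').$$
Because $\psi$ has infinite rank, $\psi_2>0$ and $\nu$ has full support, these functions can be chosen with $q_{ab}(x_*,x_*)=\delta_{ab}$. Define
$$\Gamma_{ab}(x,x')=\iint\psi_2(x,z)w(z)q_{ab}(z,z')w(z')\psi_2(z',x')\,d\nu(z)\,d\nu(z')$$
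and $\Gamma(x,x')=\psi_2(x,x_*)\psi_2(x_*,x')$. Let $\eta=(8m)^{-2}$. If $w$ is a continuous probability density concentrated close enough to $x_*$, then
$$|\Gamma_{ab}-\delta_{ab}\Gamma|<\eta\,\Gamma\quad\text{on }X\times X.\tag{4.1}$$
This survives small uniform changes of $w,\varphi_a,\varphi'_b$. By injectivity we may therefore assume that $w=Ag$, $\varphi_a=Ag_a$ and $\varphi'_b=Ag'_b$ for polynomials $g,g_a,g'_b$.

Put $l=\lfloor n/3\rfloor$. For words $a,b\in\{1,\dots,m\}^l$ let
$$G_a=\prod_{j=0}^{l-1}g_{a_j}(y_{9j+3})\,g(y_{9j+6}),\qquad H_b=\prod_{j=0}^{l-1}g(y_{9j+1})\,g'_{b_j}(y_{9j+4}).$$
These have the form in Definition 4, the missing factors being $1$. Let $\mu$ be the stationary law. The Markov property at the times $9j-1$ gives
$$\mathbb EG_aH_b=\int\prod_{j=0}^{l-1}\Gamma_{a_jb_j}(z_j,z_{j+1})\,d\mu(z_0)\,d\nu(z_1)\cdots d\nu(z_l).$$
Let $Z\ge(\min\Gamma)^l$ be the same integral with $\Gamma$ in every factor.

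A greedy choice gives at least $m^l/(2^lm^{l/2})=(\sqrt m/2)^l$ words, any two of which differ in at least $l/2$ places. Restrict the matrix to these words. By (4.1) its diagonal entries are at least $2^{-l}Z$, and its off-diagonal part has norm at most $m^l2^l\eta^{l/2}Z=4^{-l}Z$. Its singular values are thus at least $2^{-l-1}Z$.

This proves rank growth at least $h$ for every $h<\frac19\log(\sqrt m/2)$, and $m$ is arbitrary. □

### 4.3 Kernels of finite rank

*Proof of Theorem 4(b).* In the span of the functions $\psi(x,\cdot)$, consider the affine space of functions with integral one. Its strictly positive members form a relatively open set containing the compact set $\{\psi(x,\cdot)\}$. Cover this compact set by finitely many open simplices with strictly positive vertices. Barycentric coordinates and a partition of unity give
$$\psi(x,x')=\sum_{i=1}^ma_i(x)b_i(x').$$
Here the $b_i$ are strictly positive densities, and the $a_i\ge0$ are continuous with sum one. Discard any $a_i$ that vanishes identically.

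Generate the chain by choosing $i_t$ with probabilities $a_i(x_t)$, and then $x_{t+1}$ with density $b_{i_t}$. The sequence $(i_t)$ is a Markov chain with transition matrix $P_{ij}=\int b_ia_j\,d\nu>0$. Given this sequence, the $x_t$ are independent, with densities $b_{i_{t-1}}a_{i_t}/P_{i_{t-1}i_t}$.

The $y_t$ are therefore conditionally independent, with laws depending only on $(i_{t-1},i_t)$. The full shift with this Markov measure and $\phi=(i_{-1},i_0)$ is the required system. □

## 5 Observations Induced by Dynamical Systems

### 5.1 Learning the entropy

*Proof of Theorem 3(a).* Put $e(x)=\int K_y\,d\rho_x(y)$ and $\Psi(x)=\bigotimes_{i<n}e(S^{3i}x)$. The map $e$ is Lipschitz, because the unit ball of $\mathcal H_K$ is bounded in the Lipschitz norm.

Given the orbit, $\hat L_T$ has mean $L_T=\frac1T\sum_t\Psi(x_t)\otimes\Psi(x_{t+1})$. Its terms have norm at most one and are independent at distance $3n$ or more. Hence $\mathbb E\|\hat L_T-L_T\|_{HS}^2\le6n/T$. Almost surely, $\|\hat L_T-L_T\|\le T^{-1/3}/2$ for all large $T$.

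Project $e$ onto the first $D=4\log_2T$ basis vectors. This changes $\Psi$ by at most $n2^{-D/2}=nT^{-2}$. Put $p=\lceil(\log T)^{2/3}\rceil=o(n)$, and let $E$ be the image under $S^p$ of a minimal $(3n+2p,\delta)$-spanning set. Then $|E|\le e^{3nh_{\rm top}(S)+o(n)}$.

By (2.3), Lemma 1 applies with $\epsilon=C\theta^p$. Its error $2^n\epsilon^p$ is smaller than any power of $1/T$, and
$$\sum_{i\le p}\binom niD^i\le(1+nD)^p=e^{o(n)}.$$
So $\hat L_T$ is eventually within $T^{-1/3}$ of an operator of rank at most $e^{3nh_{\rm top}(S)+o(n)}$. □

*Proof of Theorem 3(b).* By part (a) and Lemma 2, it suffices to prove rank growth at least $h$ for each $0<h<h_{\rm top}(S)$.

We first separate orbits at many times, by a counting argument of the kind used in [10]. Choose $\epsilon>0$ and $h_1>h$ so that for all large $n$ there is a $(3n,3\epsilon)$-separated set with at least $e^{3nh_1}$ points. Call two of its points *close* if their orbits are more than $\epsilon$ apart at no more than $\beta n$ times in $[0,3n)$.

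A point close to $z$ is determined by these exceptional times together with an element of a fixed $\epsilon$-net at each of them. For small $\beta$, each point is therefore close to at most $e^{n(h_1-h)}$ points. We may thus select a subset $E$ of size $\lceil e^{3nh}\rceil$ with no two distinct points close.

By the delay condition and compactness there is $r>0$ such that
$$d(\phi S^{3i}x,\phi S^{3i}z)\le4r\ \ (0\le i\le\ell)\quad\Longrightarrow\quad d(S^tx,S^tz)\le\epsilon/2\ \ (-1\le t\le2).\tag{5.1}$$
Fix a finite $r$-net of $U$ and $0<\eta<1$. For each net point $u$, injectivity gives a polynomial $g_u$ with $0\le Ag_u\le2$, such that $Ag_u\ge1$ within distance $2r$ of $u$ and $Ag_u\le\eta$ beyond distance $3r$. For $z\in E$, let $u(z,t)$ be a net point within $r$ of $\phi(S^tz)$, and put
$$G_z=\prod_{i<n}g_{u(z,3i)}(y_{3i}),\qquad H_z=\prod_{i<n}g_{u(z,3i+1)}(y_{3i+1}).$$

We have $\overline{G_zH_z}\ge0$ everywhere, and $\overline{G_zH_z}\ge1$ within distance $rB^{-3n}$ of $z$. By (2.4), $\mathbb EG_zH_z\ge e^{-c_0n}$, where $c_0$ does not depend on $\eta$.

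Let $z\ne z'$ and $x\in X$. Call a factor of $\overline{G_zH_{z'}}(x)$ *bad* if its argument is more than $3r$ from its net point, and let $b$ be the number of bad factors. For all but $b(\ell+1)+\ell$ indices $i<n$, the factors with indices $i,\dots,i+\ell$ exist and are not bad in either product. For such $i$, (5.1) gives $d(S^tz,S^tz')\le\epsilon$ for $3i\le t\le3i+2$.

Since $z,z'$ are not close, $3b(\ell+1)+3\ell>\beta n$. Thus $b\ge\beta'n$ for large $n$, with $\beta'>0$ independent of $\eta$. It follows that
$$0\le\mathbb EG_zH_{z'}\le4^n\eta^{\beta'n}.$$
Choose $\eta$ so small that $|E|\,4^n\eta^{\beta'n}\le e^{-c_0n}/2$. Then all singular values of the matrix are at least $e^{-c_0n}/2$. □

### 5.2 Finite windows

*Proof of Proposition 1.* Consider a list $f_0=1,f_1,\dots,f_m$ of Lipschitz functions on $X$. For indices $\alpha=(\alpha_t)_{|t|<L}$ put $f^\alpha=\prod_tf_{\alpha_t}\circ S^t$. Call the list *free* if these products are linearly independent. Call two lists, on $X$ and $X'$, *matched* if $\int f^\alpha d\mu=\int f'^\alpha d\mu'$ whenever the nonzero entries of $\alpha$ lie within $L$ consecutive times. Starting from the lists $\{1\}$, we extend free matched lists one function at a time.

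Adding $f=f_{m+1}$ creates finitely many new matching conditions. By invariance we may index them by those $\alpha$ for which $P(\alpha)=\{t:\alpha_t=m+1\}$ has minimum $0$. Let $\mathcal M(f)\in\mathbb R^N$ be the vector of the corresponding integrals. Let $\alpha^\circ$ be $\alpha$ with $m+1$ replaced by $0$.

*The polynomial map $\mathcal M$ is onto, and is a submersion on a dense open set.* By freeness, choose points $z_\alpha$ such that for each $P$ the matrix $[f^{\alpha^\circ}(z_\beta)]_{P(\alpha)=P(\beta)=P}$ is invertible. We may take them nonperiodic and on distinct orbits, since at each choice we avoid only a null set. Let $b_\beta\ge0$ be a Lipschitz bump at $z_\beta$ with $\int b_\beta^{|P(\beta)|}d\mu=1$. Make the supports so small that all their iterates up to time $2L$ are disjoint, and put
$$f=\sum_\beta\Big(\lambda_\beta b_\beta+\sum_{t\in P(\beta)\setminus\{0\}}b_\beta\circ S^{-t}\Big).$$
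Then $\mathcal M(f)$ is affine in $\lambda$. The coefficient of $\lambda_\beta$ in entry $\alpha$ is $\int b_\beta^{|P(\alpha)|}f^{\alpha^\circ}d\mu$ if $P(\alpha)\subset P(\beta)$, and zero otherwise. This matrix is block triangular, and its diagonal blocks are invertible for small supports. So $\mathcal M$ is onto, and a minor of its derivative is a nonzero polynomial in $f$.

*The extended list is free for a dense open set of $f$.* Its Gram determinant is polynomial in $f$, so one example suffices. For each $P\subset\{|t|<L\}$, take a finite set $Z_P$ on which the old products are independent, with all points nonperiodic and on distinct orbits. Prescribe $f(S^tz)=1_P(t)$ for $z\in Z_P$ and $|t|<L$. The evaluation matrix is then block triangular with injective diagonal blocks.

Let $O$ be a nonempty open subset of ${\rm Lip}(X)$. The image under $\mathcal M$ of the free choices in $O$ has interior points. The image under $\mathcal M'$ of all free choices on $X'$ is dense. These images meet, so the lists can be extended with $f_{m+1}\in O$.

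The Lipschitz functions are separable in $C^s$. Alternating the roles of $X$ and $X'$, we obtain infinite matched lists, each $C^s$-dense in the Lipschitz functions. Choose $\epsilon_j>0$ with $\sum\epsilon_j(\|f_j\|_{\rm Lip}+\|f'_j\|_{\rm Lip})<1$, and put
$$dk_x=\tfrac12\Big(1+\sum_{j\ge1}\epsilon_jf_j(x)\cos(\pi jy)\Big)dy.$$
Define $k'$ likewise. Since $A\cos(\pi j\,\cdot)=\epsilon_jf_j/2$, both channels are Hölder injective. The densities of $(y_1,\dots,y_L)$ agree term by term. □

## 6 Error Analysis for Learning with Unknown Noise

We now prove Proposition 2 and then Theorems 1 and 2.

### 6.1 Inversion on a symbolic space

Let $\Sigma=\{1,\dots,m\}^{\mathbb Z}$. On the complex space $C(\Sigma)$ define
$$D_{t,a}F(w)=F(w^{t\to a})-F(w),$$
where $w^{t\to a}$ is $w$ with coordinate $t$ replaced by $a$. These operators have norm at most $2$ and commute for different $t$.

Let $r_{t,a}=\sum_{j\ge0}r_{t,a,j}$, where $r_{t,a,j}\in C(\Sigma)$ depends only on the coordinates in $[t-j,t+j]$. For finite $I\subset\mathbb Z$ put
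$$Z_I=\sum_{J\subset I}\ \sum_{a\in\{1,\dots,m\}^J}\Big(\prod_{t\in J}r_{t,a_t}\Big)\Big(\prod_{t\in J}D_{t,a_t}\Big),$$
with the multiplications applied after the differences. The next proof is an operator version of Dobrushin's induction for partition functions [5].

**Lemma 3.** *Let $0<\kappa<1$ and $\beta=(1+\kappa)/(1-\kappa)$. Suppose that*
$$2\sum_{a,j}\beta^{2j+1}\|r_{t,a,j}\|_\infty\le\kappa\qquad\forall t.\tag{6.1}$$
*Then $Z_I$ is invertible, $\|Z_I\|\le(1+\kappa)^{|I|}$ and $\|Z_I^{-1}\|\le(1-\kappa)^{-|I|}$.*

*Proof.* We show by induction on $|I|$ that $Z_I$ is invertible and that
$$\|Z_I^{-1}Z_{I\cup\{t\}}-{\rm Id}\|\le\kappa\qquad\text{for }t\notin I.\tag{6.2}$$
This gives the norm bounds. We have $Z_\emptyset={\rm Id}$, and invertibility of $Z_I$ follows from (6.2) for smaller sets. By definition,
$$Z_I^{-1}Z_{I\cup\{t\}}={\rm Id}+\sum_{a,j}\big(Z_I^{-1}r_{t,a,j}Z_I\big)D_{t,a}.$$
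Fix $j$ and put $I'=I\setminus[t-j,t+j]$. Multiplication by $r_{t,a,j}$ commutes with $Z_{I'}$. By induction $Z_I=Z_{I'}Q$, where $Q$ is a product of at most $2j+1$ operators, each within $\kappa$ of the identity. Hence
$$\|Z_I^{-1}r_{t,a,j}Z_I\|=\|Q^{-1}r_{t,a,j}Q\|\le\beta^{2j+1}\|r_{t,a,j}\|_\infty.$$
Now (6.1) gives (6.2). □

### 6.2 The approximation error

*Proof of Proposition 2.* The *first step* is to code the system. By the delay condition there is $r>0$ such that $d(\phi S^{3i}x,\phi S^{3i}x')\le r$ for $0\le i\le\ell$ implies $d(S^tx,S^tx')\le\delta$ for $t=0,1,2$. In a class $\mathcal C$ we can take $r=\delta/B^2$. Choose the partition of unity with supports of diameter at most $r$.

Call $w\in\Sigma$ an *itinerary* of $x$ if $\chi_{w_t}(\phi S^{3t}x)>0$ for all $t$. If itineraries of $x$ and $x'$ agree on $[-j,j]$, then (2.3) gives
$$d(x,x')^s\le C\vartheta^j,\qquad\vartheta=\theta^{3s}.$$

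For each word on an interval $[-i,i]$ that extends to an itinerary, fix a point having such an itinerary. Fix any point for the empty word. Let $f^{[j]}(w)$ be the value of $f$ at the point attached to the longest such central subword of $w_{[-j,j]}$. Put $f^{[-1]}=0$. Then
$$\|f^{[j]}-f^{[j-1]}\|_\infty\le C\vartheta^j\|f\|_{C^s},\qquad|f^{[j]}(w)-f(x)|\le C\vartheta^j\|f\|_{C^s},\tag{6.3}$$
where the second bound holds for every itinerary $w$ of $x$.

Put $r_a=(Ag_a-\chi_a)\circ\phi$, so that $\sum_ar_a=0$. With $\sigma$ the shift on $\Sigma$, define
$$r_{t,a,j}=\big(r_a^{[j]}-r_a^{[j-1]}\big)\circ\sigma^t.$$
Then $\|r_{t,a,j}\|_\infty\le C\eta\vartheta^j$, and $r_{t,a}(w)=r_a(S^{3t}x)$ for every itinerary $w$ of $x$.

The *second step* is to relate $Z_I$ to the observations. Let $F$ depend only on the coordinates in $I$, and let $w$ be an itinerary of $x$. Since $\sum_ar_a=0$,
$$Z_IF(w)=\sum_vF(v)\prod_{t\in I}\big(1_{\{w_t=v_t\}}+r_{v_t}(S^{3t}x)\big).$$
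Choose the $w_t$ independently, with probabilities $\chi_a(\phi S^{3t}x)$. This produces an itinerary of $x$, and averaging gives
$$\mathbb E_wZ_IF(w)=\sum_vF(v)\prod_{t\in I}Ag_{v_t}(\phi S^{3t}x).\tag{6.4}$$
The right side is $\overline{W_nf}(x)$. So we need an $F$ that depends only on $I$ and has $Z_IF$ close to $f^{[n]}$.

The *last step* constructs $F$. Put $\lambda_0=\vartheta^{-1/2}$. Choose $\kappa$ so small that $\beta^8\le\lambda_0$ and $\beta^5\le e^\epsilon$. Let $Z_I(\lambda)$ be the operator obtained by replacing $r_{t,a,j}$ with $\lambda^{j+1}r_{t,a,j}$. Since $\beta^2\lambda_0\vartheta<1$, a small $\eta$ makes (6.1) hold for all complex $|\lambda|\le\lambda_0$. Lemma 3 and Cauchy's estimate give
$$Z_I(\lambda)^{-1}f^{[n]}=\sum_{j\ge0}\lambda^jF_j,\qquad\|F_j\|_\infty\le\lambda_0^{-j}(1-\kappa)^{-4n-1}\|f\|_\infty.$$

Write $Z_I(\lambda)={\rm Id}+\sum_{i\ge1}\lambda^iZ^{(i)}$. Each $D_{t,a}$ annihilates functions that do not depend on coordinate $t$. Therefore $Z^{(i)}$ maps functions of the coordinates in $[-p,p]$ to functions of those in $[-p-i,p+i]$. Since $F_0=f^{[n]}$ and $F_j=-\sum_{i=1}^jZ^{(i)}F_{j-i}$, the function $F_j$ depends only on $[-n-j,n+j]$.

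Thus $F=\sum_{j\le n}F_j$ depends only on $I$. It is linear in $f$, equals $1$ when $f=1$, and satisfies the first bound of (3.2). Moreover,
$$\|Z_IF-f^{[n]}\|_\infty\le\|Z_I\|\sum_{j>n}\|F_j\|_\infty\le C\beta^{4n}\lambda_0^{-n}\|f\|_\infty\le C\lambda_0^{-n/2}\|f\|_\infty.$$
With (6.3) and (6.4), this proves (3.2) for $\gamma=\vartheta^{1/4}$. In a class $\mathcal C$, all choices depend only on the constants of the class and, for $\kappa$ and $\eta$, on $\epsilon$. □

### 6.3 Comparing two explanations of the same data

Assume the hypotheses of Theorem 1, and write $\overline G{}'$ for conditional means in $\mathbf M'$. Let $\mathcal P_L$ be the space of real polynomials in the $y_t$ with $t\equiv1\pmod3$ and $|t|<3L$.

**Lemma 4.** *For each $L$ there is $C_L$ such that every $G\in\mathcal P_L$ with $\|\overline G{}'\|_\infty\le1$ satisfies*
$$\int_X\log(1+|\overline G|)\,d\mu\le C_L.$$

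The constant does not depend on the degree or size of $G$. We remove that dependence by the tensor power trick, using many time translates of $G$.

*Proof.* Apply Proposition 2 with $\epsilon=1$ and fixed polynomials $g_a$. Then $\|W_nf\|_\infty\le C_1^n\|f\|_\infty$ for a constant $C_1$. Fix an integer $b$ with $2B^{6L}\gamma^b\le1/4$.

For $1\le j\le N$, let $G_j$ be $G$ translated by $6Lj$, and put $\varphi_j=\overline{G_j}=\overline G\circ S^{6Lj}$. Let $c(u)=\max\{-1,\min\{1,u\}\}$. For $J\subset\{1,\dots,N\}$ define
$$\varphi_J=\prod_{j\in J}\varphi_j,\qquad\sigma_J=\prod_{j\in J}c(\varphi_j).$$
Then $\|\sigma_J\|_\infty\le1$. For all $N$ beyond a threshold depending on $G$,
$$\|\sigma_J\|_{C^s}\le1+N|\overline G|_{C^s}B^{6LN}\le(2B^{6L})^N.$$
By (3.2), $V_J=W_{bN}\sigma_J$ satisfies $\|\overline{V_J}-\sigma_J\|_\infty\le C4^{-N}\le2^{-N-1}$ for large $N$.

The statistics $V_J,G_1,\dots,G_N$ use disjoint times. Computing the expectation of $V_J\prod_{j\in J}G_j$ in both systems gives
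$$\Big|\int\overline{V_J}\,\varphi_J\,d\mu\Big|=\Big|\int\overline{V_J}{}'\prod_{j\in J}\overline{G_j}{}'\,d\mu'\Big|\le C_1^{bN}.$$
Put $Z=\int\prod_j(1+|\varphi_j|)\,d\mu=\sum_J\int|\varphi_J|\,d\mu$. Since $1+u\,c(u)\ge(1+|u|)/2$, summing over $J$ yields
$$2^{-N}Z\le\sum_J\int\sigma_J\varphi_J\,d\mu\le2^NC_1^{bN}+2^{-N-1}Z.$$
Hence $Z\le2(4C_1^b)^N$. By Jensen's inequality and invariance, $N\int\log(1+|\overline G|)\,d\mu\le\log Z$. Letting $N\to\infty$ proves the lemma with $C_L=\log(4C_1^b)$. □

*Proof of Theorem 1.* Applying Lemma 4 to multiples of $G$ shows that, for fixed $L$,
$$G_i\in\mathcal P_L,\quad\|\overline{G_i}{}'\|_\infty\to0\quad\Longrightarrow\quad\overline{G_i}\to0\text{ in }\mu\text{-measure}.\tag{6.5}$$

Let $f\in C(X')$, and let $\ell'$ be the delay length of $\mathbf M'$. Take any window of $\ell'+1$ consecutive times in $3\mathbb Z+1$. By the delay condition, injectivity of $k'$ and the Stone–Weierstrass theorem, there are polynomials $G_i$ in the observations of this window with $\overline{G_i}{}'\to f$ uniformly.

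By (6.5), $\overline{G_i}$ is Cauchy in measure. Call its limit $\Theta f$. Again by (6.5), the limit is the same for every sequence in a fixed $\mathcal P_L$ with $\overline{G_i}{}'\to f$.

The map $\Theta$ is linear and $\Theta1=1$. It is also multiplicative: approximate two functions in disjoint windows, and use (2.2) in both systems. Nonnegative functions are squares, so $\Theta$ is positive and $|\Theta f|\le\|f\|_\infty$ almost everywhere.

Restrict $\Theta$ to a countable dense unital subalgebra over $\mathbb Q$. For almost every $x$, the map $f\mapsto\Theta f(x)$ then extends to a character of $C(X')$, which is evaluation at a point $\pi_0(x)$. Thus $\Theta f=f\circ\pi_0$ almost everywhere.

For $G=y_1^j$ we have $\Theta\overline G{}'=\overline G$. Comparing all moments gives $\rho_{Sx}=\rho'_{S'\pi_0(x)}$ almost everywhere. Since $\mu$ is invariant with full support, every $\rho_x$ belongs to the compact set $\{k'_u:u\in U'\}$. The map $u\mapsto k'_u$ is one-to-one, so there is a continuous $\tilde\phi:X\to U'$ with $\rho_x=k'_{\tilde\phi(x)}$.

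Both systems now use the channel $k'$. Equality of the observed laws gives
$$\int\prod_tA'g_t(\tilde\phi S^tx)\,d\mu=\int\prod_tA'g_t(\phi'S'^tx')\,d\mu'$$
for all finite products. Since $A'$ has dense range, the maps
$$\iota(x)=(\tilde\phi S^tx)_{t\in\mathbb Z},\qquad\iota'(x')=(\phi'S'^tx')_{t\in\mathbb Z}$$
send $\mu$ and $\mu'$ to the same measure on $U'^{\mathbb Z}$.

Both maps are continuous. They are one-to-one by the delay conditions, because $\tilde\phi(x)$ determines $\rho_x$ and hence $\phi(x)$. Their images both equal the support of the common measure. So $\pi=\iota'^{-1}\circ\iota$ has the required properties. □

### 6.4 Proof of the learning rate

**Lemma 5.** *There are $C,a>0$ such that $\mathcal W_J\le C\Delta^a$ for all pairs of systems in $\mathcal C$.*

*Proof.* Otherwise there are pairs $\mathbf M_i,\mathbf M'_i$ with $\mathcal W_J>i\Delta_i^{1/i}$. Then $\Delta_i\to0$, and $\Delta_i>0$ by Theorem 1.

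The *first step* finds test functions that are well behaved in both systems. Pass to a subsequence along which the graphs of the maps converge in the Hausdorff metric, the measures converge weakly, and the channels converge in $\mathcal K$. The limit graphs define bi-Lipschitz homeomorphisms in delay coordinates, which satisfy (2.3) with $\delta/2$. The limit measures are invariant and, by (2.4), have full support. Moments converge, so the two limit systems have the same observed law. By Theorem 1 they have the same set of emission measures $\{\rho_x\}$.

Take $\gamma$ from Proposition 2 and put $\Lambda=3B^6$. Choose an integer $b$ with $\gamma^b\Lambda\le\gamma$. Then choose $\epsilon\le1/6$ with $e^{6\epsilon(b+1)}\le\gamma^{-1/2}$. Take the corresponding $\eta$, decreased so that $1+m\eta<e^\epsilon$.

Choose polynomials $g_a$ and $g'_a$ satisfying (3.1) with $\eta/2$ for the first and the second limit channel respectively. For large $i$ they satisfy (3.1) for $\mathbf M_i$ and $\mathbf M'_i$ respectively. Because the limits have the same emission measures, we also have
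$$\sum_a\Big|\int g_a\,d\rho\Big|\le e^\epsilon,\qquad\sum_a\Big|\int g'_a\,d\rho\Big|\le e^\epsilon\tag{6.6}$$
for every emission measure $\rho$ of either $\mathbf M_i$ or $\mathbf M'_i$. We now drop the index $i$. Constants below may depend on $J$ and these polynomials, but not on $i$ or $n$.

The *second step* transfers approximate identities from $\mathbf M$ to $\mathbf M'$. For $v=0,1,2$, let $W_n^vf$ be $W_n(f\circ S^{-v})$ translated by $v$. It uses times in $3\mathbb Z+v$, and its conditional mean in $\mathbf M$ is within $C\gamma^n\|f\|_{C^s}$ of $f$. Define $W_n'^v$ likewise from $\mathbf M'$ and the $g'_a$. By (3.2), (6.6) and the product rule, the conditional mean of either statistic, in either system, has
$$\text{supremum norm}\le Ce^{6\epsilon n}\|f\|_\infty,\qquad\text{Lipschitz norm}\le C\Lambda^n\|f\|_\infty.\tag{6.7}$$

Let $f$ be real with $\|f\|_{C^s}\le1$, and let $R$ be one of
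$$W_n^vf-W_n^{v'}f,\qquad y_j\,W_n^vf-W_n^v\big(f\cdot f_\rho\circ S^j\big)\quad(1\le j\le J,\ j\not\equiv v\bmod 3).\tag{6.8}$$
Then $\|\overline R\|_\infty\le C\gamma^n$, and $R$ uses no time in some residue class $v''$. Put $V=W_{bn}'^{v''}(\overline R{}')$. By (3.2), (6.7) and the choice of $b$ and $\epsilon$,
$$\|\overline V{}'-\overline R{}'\|_\infty\le C\gamma^n,\qquad\|\overline R{}'\|_\infty+\|\overline V\|_\infty\le C\gamma^{-n/2}.$$

The product $RV$ is a polynomial in $O(n)$ consecutive observations. Its degree in each is bounded, and the absolute values of its coefficients sum to at most $C^n$. Its expectations in the two systems thus differ by at most $C^n\Delta$. By (2.2),
$$\int(\overline R{}')^2d\mu'\le\Big|\int\overline R\ \overline V\,d\mu\Big|+C^n\Delta+C\gamma^{n/2}\le C\gamma^{n/2}+C^n\Delta.$$
Take $n=\lfloor c\log(1/\Delta)\rfloor$ with $c$ small. The right side is then at most $C\Delta^{2a_0}$ for some $a_0>0$.

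Put $\Theta f=\overline{W_n^0f}{}'$. Combining the two kinds of statistic in (6.8), we obtain for every $1\le j\le J$
$$\big\|\Theta(f\cdot f_\rho\circ S^j)-(f_{\rho'}\circ S'^j)\,\Theta f\big\|_{L^1(\mu')}\le C\Delta^{a_0}\|f\|_{C^s}.\tag{6.9}$$
Comparing the two expectations of $W_n^0f$ also gives
$$\Big|\int\Theta f\,d\mu'-\int f\,d\mu\Big|\le C\Delta^{a_0}\|f\|_{C^s}.\tag{6.10}$$
Both bounds extend to complex $f$ by linearity.

The *last step* compares characteristic functions. For $\tau\in\mathbb R^J$ put $\xi=\sum_j\tau_jf_\rho\circ S^j$, and define $\xi'$ likewise. By (6.9), the derivative of
$$r\mapsto\int e^{\mathrm i(1-r)\xi'}\,\Theta(e^{\mathrm ir\xi})\,d\mu'$$
is bounded on $[0,1]$ by $C(1+|\tau|)^2\Delta^{a_0}$. Using $\Theta1=1$ at $r=0$ and (6.10) at $r=1$, we get
$$\Big|\int e^{\mathrm i\xi}d\mu-\int e^{\mathrm i\xi'}d\mu'\Big|\le C(1+|\tau|)^2\Delta^{a_0}.$$

A $1$-Lipschitz function on $[-1,1]^J$ that vanishes at $0$ extends to a function supported in $[-2,2]^J$ with bounded Lipschitz norm. Convolving it with a Gaussian of width $\varsigma\le1$ and using Fourier inversion gives
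$$\mathcal W_J\le C\varsigma+C\varsigma^{-J-2}\Delta^{a_0}.$$
Hence $\mathcal W_J\le C\Delta^{a_0/(J+3)}$ for all large $i$. This contradicts the choice of the pairs. □

*Proof of Theorem 2.* Let $m$ be the moment sequence of $\mathbf M$. We have $\|y^j\|_{\rm Lip}=1+j$ and $\sum_{\alpha\in\mathbb Z_{\ge0}^n}2^{-|\alpha|}\prod_i(1+\alpha_i)=4^n$. So (2.5) gives, uniformly on $\mathcal C$,
$$\mathbb E\,\Delta(\hat m,m)\le\sum_{n\le T}2^{-n}\min\{2,\,C^nT^{-1/2}\}+2^{-T}\le CT^{-a_1}$$
for some $a_1>0$. By construction, $\Delta(\hat{\mathbf M}_T,\mathbf M)\le2\Delta(\hat m,m)+1/T$. We may take $a\le1$ in Lemma 5, and Jensen's inequality then gives
$$\mathbb E\,\mathcal W_J(\hat{\mathbf M}_T,\mathbf M)\le C^*T^{-aa_1}.\qquad\square$$
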